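# A short proof of stationarity for a conditional gradient method for first order systems with dominated terminal gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Kazemi's theorem on the conditional gradient method for a controlled system of nonlinear first order partial differential equations: every $L_\infty$ accumulation point of the iterates satisfies the first order necessary condition for optimality. The proof consists of one contraction argument, one integration by parts with a remainder estimate, and one inequality for the line search. It does not use continuity of the gradient or of the adjoint state with respect to the control. Besides Kazemi's listed hypotheses, we assume that the cost is defined and that the gradients of its integrands have a common integrable bound along admissible states. This is a weaker form of a bound on which the original proof relies, and an example shows that the theorem is false without it.

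## 1. Introduction

In this paper we reprove the main result of Kazemi [7, Theorem 6.2]. It concerns the conditional gradient method [6] with Armijo's step rule [1], applied to a distributed control problem from chemical reactor theory, and states that accumulation points of the iterates are stationary.

The proof in [7] imports existence and stability theorems for the state equations and computes the derivative $J'$ of the cost. It then shows in turn that the linearized coefficients, the adjoint state and $J'$ are uniformly continuous in the control, and refers to Teo and Wu [10] for the decisive limit. The short general proofs of Bertsekas [2, Section 2.2] and Yagishita [11, Theorem 3.1], written in finite dimensions, also require a continuous gradient. For functional-operator equations, including the Goursat–Darboux problem, sufficient conditions for convergence were given by Chernov [4].

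Here the adjoint states of two different controls are never compared. We derive a uniform two-sided estimate of the linearization error directly from the equations, and pass to the limit in difference quotients of $J$. In the line search we test one fixed trial step, so that we need neither the mean value theorem nor the limiting behaviour of the accepted steps.

The ingredients have predecessors. The idea that a two-sided error estimate can replace smoothness is taken from Drusvyatskiy, Ioffe and Lewis [5] and from Malitsky and Ochs [8]. The latter assume such an estimate on a compact subset of $\mathbb R^N$, and theirs is the work closest to our Section 6. The weighted norm is Bielecki's [3], and the increment formula is the classical one, used also in [7]. Uniformly acceptable trial steps are familiar from [1] and [9]. No result of these works is assumed below.

One hypothesis needs comment. Lemma 5.2(a) of [7] asserts that the adjoint states are uniformly bounded. This does not follow from the assumptions listed there, and under those assumptions alone the convergence theorem itself fails. We therefore state a weaker form of this bound explicitly, as (A₅). Our theorem applies to every problem of [7] for which the cost is defined and the asserted bound holds, and also allows unbounded adjoint states.

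Section 2 sets up the problem and solves the state equations, and Section 3 treats the adjoint equations. The linearization error is computed in Section 4 and estimated in Section 5. Section 6 contains the algorithm, the convergence theorem and the example.

## 2. Problem statement

Let $G=[a,a']\times[b,b']$, and let $U\subset\mathbb R^m$ be nonempty, compact and convex, with diameter $d$. The set $\Omega$ of admissible controls consists of the measurable maps $u:G\to U$. It is closed and convex in $L_\infty$. The state $z=(x,y)$, with values in $\mathbb R^{n_1}\times\mathbb R^{n_2}$, satisfies

$$x_s=f(s,t,z,u),\quad y_t=g(s,t,z,u),\qquad x(a,t)=\varphi(t),\quad y(s,b)=\psi(s), \tag{2.1}$$

and the cost to be minimized is

$$J(u)=\int_a^{a'}P(s,y(s,b'))\,ds+\int_b^{b'}R(t,x(a',t))\,dt. \tag{2.2}$$

NOTATION. We use Euclidean norms and the associated operator norms, and usually omit the arguments $s,t$. Put $F=(f,g)$ and $Dz=(x_s,y_t)$. For $\xi=(\xi_1,\xi_2)$ put

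$$V\xi(s,t)=\Big(\int_a^s\xi_1(\sigma,t)\,d\sigma,\ \int_b^t\xi_2(s,\tau)\,d\tau\Big).$$

Let $X_q$ be the space of $w\in L_q(G)$ with $Dw\in L_q(G)$. Its elements are the functions $w=w_0+V\xi$, where $\xi=Dw$ and the *initial data* $w_0=(\varphi_0(t),\psi_0(s))$ belong to $L_q$.

Let $\Gamma$ be the union of the right and top sides of $G$, with length measure. The value on $\Gamma$ of $w=(w_1,w_2)\in X_q$ means $w_1(a',t)$ on the right side and $w_2(s,b')$ on the top. Let $\Phi=R$ on the right side and $\Phi=P$ on the top, so that $J(u)=\int_\Gamma\Phi(z)$. Primes on $\Phi$ denote derivatives in the state variable.

Our assumptions are as follows. The first four are those of [7].

- **A₁:** $\varphi,\psi\in L_p$ for some $p\in[1,\infty]$.
- **A₂:** $F$ is measurable in $(s,t)$, and $F(0,u)\in L_p(G)$ for each $u\in\Omega$.
- **A₃:** $F$ is differentiable in $(z,u)$. For some $K>0$, the Jacobian $(F_z,F_u)$ is bounded by $K$ and is $K$-Lipschitz in $(z,u)$.
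- **A₄:** $\Phi$ is measurable on $\Gamma$ and is $C^2$ in the state variable.
- **A₅:** There is $M\in L_1(\Gamma)$ such that, for each $u\in\Omega$, the corresponding state $z(u)$ satisfies $\Phi(z(u))\in L_1(\Gamma)$ and $|\Phi'(z(u))|\le M$ a.e. on $\Gamma$.

The following lemma will be used for states, for differences of states, and for adjoint states.

**LEMMA 2.1.** *Let $1\le q\le\infty$. Let $N(s,t,w)$ be measurable in $(s,t)$ and $K$-Lipschitz in $w$, with $N(0)\in L_q(G)$. For any initial data $w_0\in L_q$, the equation $Dw=N(w)$ has exactly one solution in $X_q$, and*

$$\|w\|_q+\|Dw\|_q\le C\big(\|w_0\|_q+\|N(0)\|_q\big),$$

*where $C$ depends only on $K$ and $G$.*

PROOF. Give $L_q(G)$ the equivalent norm $\|\xi\|_*=\|e^{-4K(s+t)}\xi\|_q$. After weighting, each of the two integrals in $V$ is a convolution in one variable with the kernel $e^{-4K\tau}$, $\tau>0$, whose integral is $1/(4K)$. Young's inequality gives $\|V\xi\|_*\le\|\xi\|_*/(2K)$. Hence $\xi\mapsto N(w_0+V\xi)$ is a contraction with constant $1/2$. Its unique fixed point $\xi=Dw$ satisfies $\|\xi\|_*\le2\|N(w_0)\|_*$, which gives the estimate. ∎

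With $q=p$, the lemma defines $z(u)\in X_p$ for every $u\in\Omega$. For $u,v\in\Omega$, the difference $w=z(v)-z(u)$ has zero initial data and solves $Dw=N(w)$, where

$$N(w)=F(z(u)+w,v)-F(z(u),u),\qquad |N(0)|\le K|v-u|.$$

With $q=\infty$, the lemma gives a solution of this problem in $X_\infty\subset X_p$, and uniqueness in $X_p$ identifies it with $w$. Thus $w\in X_\infty$. Since $w=VDw$, there is a constant $L$, independent of $u$ and $v$, such that

$$|z(v)-z(u)|\le L\|v-u\|_\infty\quad\text{a.e. on }G\text{ and a.e. on }\Gamma. \tag{2.3}$$

## 3. The adjoint equations

For $u\in\Omega$ and $z=z(u)$, the adjoint state $\pi(u)=(\lambda,\mu)$ is defined by

$$D\pi=-F_z(z,u)^{T}\pi\ \text{ in }G,\qquad \pi=\Phi'(z)\ \text{ on }\Gamma. \tag{3.1}$$

Reversing the directions of $s$ and $t$ turns (3.1) into a problem covered by Lemma 2.1, with $q=1$ and $N(0)=0$. By (A₅), it has a unique solution in $X_1$, and

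$$B:=\sup_{u\in\Omega}\|\pi(u)\|_1<\infty. \tag{3.2}$$

We can therefore define a bounded linear functional on $L_\infty(G,\mathbb R^m)$ by

$$J'(u)v=\iint_G\pi(u)\cdot F_u(z(u),u)\,v\,ds\,dt. \tag{3.3}$$

This is formula (5.2) of [7]. Theorem 5.1 will show that it is the derivative of $J$ on $\Omega$.

REMARK. Since $\Phi'(z(u))$ is the boundary value of $\pi(u)$, the uniform $L_\infty$ bound on $\pi(u)$ asserted in [7, Lemma 5.2(a)] implies the bound in (A₅) with $M$ constant. By (2.3), the bound in (A₅) also holds if $p=\infty$ and $\Phi'$ is bounded on bounded sets, or if $p<\infty$ and $|\Phi'(\zeta)|\le C(1+|\zeta|^p)$.

## 4. Integral representation of the increment

Let $u,v\in\Omega$, and write $z=z(u)$, $w=z(v)-z(u)$ and $\pi=\pi(u)$. Introduce the Taylor remainders

$$\begin{aligned}
r&=\Phi(z+w)-\Phi(z)-\Phi'(z)\cdot w&&\text{on }\Gamma,\\
\rho&=F(z+w,v)-F(z,u)-F_z(z,u)w-F_u(z,u)(v-u)&&\text{on }G.
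\end{aligned}$$

Recall that $\pi\in X_1$, and that $w\in X_\infty$ has zero initial data. Integration by parts along almost every horizontal and vertical line, together with (3.1), gives

$$\int_\Gamma\Phi'(z)\cdot w=\iint_G(\pi\cdot Dw+D\pi\cdot w)=\iint_G\pi\cdot\big(Dw-F_z(z,u)w\big).$$

Since $Dw=F(z+w,v)-F(z,u)$, the last integral equals $J'(u)(v-u)+\iint_G\pi\cdot\rho$. Therefore

$$J(v)-J(u)-J'(u)(v-u)=\int_\Gamma r+\iint_G\pi\cdot\rho. \tag{4.1}$$

## 5. A uniform estimate for the cost functional

**THEOREM 5.1.** *Under (A₁)–(A₅), there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for all $u,v\in\Omega$,*

$$|J(v)-J(u)-J'(u)(v-u)|\le\delta\,\omega(\delta),\qquad\text{where }\delta=\|v-u\|_\infty. \tag{5.1}$$

PROOF. We estimate the two remainders in (4.1). By (A₃) and (2.3), $|\rho|\le K(L+1)^2\delta^2$.

Fix a reference control $\hat u\in\Omega$. At each point of $\Gamma$, let $S$ be the maximum of $|\Phi''|$ over the closed ball of radius $Ld$ about $z(\hat u)$. By (A₄), $S$ is measurable and finite a.e. By (2.3), each admissible state lies in this ball a.e. Taylor's formula and (A₅) then give, a.e. on $\Gamma$,

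$$|r|\le SL^2\delta^2,\qquad |\Phi(z(v))-\Phi(z(u))|\le ML\delta+SL^2\delta^2.$$

Divide the segment from $u$ to $v$ into $j$ equal parts, apply the second inequality to each part, and add. Its right side is then replaced by $ML\delta+SL^2\delta^2/j$. Letting $j\to\infty$ gives $|\Phi(z(v))-\Phi(z(u))|\le ML\delta$, so we also have $|r|\le2ML\delta$ a.e.

By (4.1) and (3.2), the estimate (5.1) holds with

$$\omega(\delta)=BK(L+1)^2\delta+\int_\Gamma\min\{2LM,\ L^2S\delta\}.$$

This tends to $0$ with $\delta$ by dominated convergence. ∎

In particular, $J$ is bounded and continuous on $\Omega$. For $u,v\in\Omega$ and $0<\theta\le1$, put

$$Q_\theta(u,v)=\frac{J(u+\theta(v-u))-J(u)}{\theta},\qquad e(\theta)=d\,\omega(\theta d).$$

Then (5.1) gives

$$|Q_\theta(u,v)-J'(u)(v-u)|\le e(\theta),\qquad\text{and } e(\theta)\to0\text{ as }\theta\to0. \tag{5.2}$$

An optimal control $u^*$ has $Q_\theta(u^*,v)\ge0$, and so satisfies the necessary condition

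$$J'(u^*)(v-u^*)\ge0\quad\text{for all }v\in\Omega. \tag{5.3}$$

## 6. The algorithm

The algorithm of [7] starts from $u^0\in\Omega$ and parameters $\alpha,\beta\in(0,1)$. Its $k$th iteration is as follows.

STEP 1: Compute $z(u^k)$, $\pi(u^k)$ and $\eta^k=F_u(z(u^k),u^k)^T\pi(u^k)$.

STEP 2: Choose $\bar u^k\in\Omega$ such that, for almost every $(s,t)$, the value $\bar u^k(s,t)$ minimizes $\nu\mapsto\eta^k(s,t)\cdot\nu$ over $U$. Put $\gamma_k=J'(u^k)(u^k-\bar u^k)$. Then $\gamma_k\ge0$ and

$$J'(u^k)(v-u^k)\ge-\gamma_k\quad\text{for all }v\in\Omega. \tag{6.1}$$

STEP 3: If $\gamma_k=0$, stop, and put $u^l=u^k$ and $\gamma_l=0$ for all $l>k$.

STEP 4: Otherwise let $\theta_k$ be the largest $\theta\in\{1,\alpha,\alpha^2,\dots\}$ such that

$$Q_\theta(u^k,\bar u^k)\le-\beta\gamma_k, \tag{6.2}$$

and put $u^{k+1}=u^k+\theta_k(\bar u^k-u^k)$.

These steps can be carried out. In Step 2, the minimizer of least norm is a measurable choice. Indeed, it is the pointwise limit, as $j\to\infty$, of the projections of $-j\eta^k$ onto $U$, which minimize $\eta^k\cdot\nu+|\nu|^2/(2j)$. In Step 4, (5.2) shows that (6.2) holds as soon as $e(\theta)\le(1-\beta)\gamma_k$.

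**THEOREM 6.1.** *Assume (A₁)–(A₅), and let $\{u^k\}$ be any sequence generated by the algorithm. Then $\gamma_k\to0$, and every accumulation point $u^*$ of $\{u^k\}$ in $L_\infty(G,\mathbb R^m)$ satisfies (5.3).*

PROOF. The sequence $J(u^k)$ is nonincreasing and bounded, so $\varepsilon_k:=J(u^k)-J(u^{k+1})\to0$.

Fix $\theta\in\{1,\alpha,\alpha^2,\dots\}$ and consider an iteration with $\gamma_k>0$. If $\theta$ satisfies (6.2), then $\theta_k\ge\theta$, and so $\varepsilon_k\ge\beta\theta_k\gamma_k\ge\beta\theta\gamma_k$. If it does not, then $(1-\beta)\gamma_k<e(\theta)$, as just observed. Hence, for every $k$,

$$\gamma_k\le\frac{\varepsilon_k}{\beta\theta}+\frac{e(\theta)}{1-\beta}.$$

Letting $k\to\infty$ and then $\theta\to0$ shows that $\gamma_k\to0$.

Now fix $v\in\Omega$ and $\theta\in(0,1]$. By (5.2) and (6.1),

$$Q_\theta(u^k,v)\ge-\gamma_k-e(\theta).$$

Pass to the limit along a subsequence converging to $u^*\in\Omega$. Since $J$ is continuous, we obtain $Q_\theta(u^*,v)\ge-e(\theta)$. Letting $\theta\to0$ and using (5.2) gives (5.3). ∎

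REMARK. The following example, which plays no part in the proof, shows that the common bound $M$ in (A₅) cannot be omitted. In it, (A₁)–(A₄) hold, each adjoint state is bounded, and $J$ is bounded on $\Omega$ and everywhere Fréchet differentiable with derivative (3.3). Nevertheless the iterates converge to a control that violates (5.3).

Take scalar $x,y,u$, with $G=[0,2]\times[0,1]$, $U=[-1,1]$, $\varphi=\psi=0$ and $R=0$. Let $f=u$ for $s<1$, let $f=0$ for $s\ge1$, and let $g=x$. For $s\ge1$ we then have

$$y(s,1)=c(u):=\iint_{[0,1]^2}u.$$

For $k\ge0$ put $c_k=1-\prod_{i>k}(1-4^{-i})^{-1}$. Since $\prod_{i>k}(1-4^{-i})\ge1-4^{-k}/3$, these numbers lie in $[-\frac12,0)$ and increase to $0$. Choose smooth functions $b_k$, supported in pairwise disjoint closed subintervals of $(-1,0)$ centred at the points $c_k$, such that

$$b_k(c_k)=0,\qquad b_k'(c_k)=-1,\qquad |b_k(c)|\le c^2.$$

Partition $[1,2)$ into intervals $I_0,I_1,\dots$ of positive length. With $y_+=\max(y,0)$, set

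$$P(s,y)=-y+y_+^3+\frac{b_k(y)}{|I_k|}\quad\text{for }s\in I_k,$$

and $P=0$ for all other $s$. Then (A₁)–(A₄) hold, and $J(u)=h(c(u))$, where

$$h(c)=-c+c_+^3+\sum_kb_k(c).$$

The function $h$ is differentiable everywhere, with $h'(c)=\int_1^2P_y(s,c)\,ds$. Moreover $h(c_k)=-c_k$, $h'(c_k)=-2$ and $h'(0)=-1$. The adjoint state is $\mu=P_y(s,c(u))$, $\lambda=\int_s^2\mu\,d\sigma$. It is bounded for each $u$, because at most one $b_k'(c(u))$ is nonzero. Formula (3.3) becomes $J'(u)v=h'(c(u))\,c(v)$, which is the Fréchet derivative of $J$.

Run the algorithm with $\alpha=\frac14$, $\beta=\frac12$ and $u^0\equiv c_0$. If $u^k\equiv c_k$, we may take $\bar u^k\equiv1$, so that $\gamma_k=2(1-c_k)$. For the trial value $c=c_k+\theta(1-c_k)$, the test (6.2) reads $h(c)+c\le0$. If $\theta\ge4^{-k}$, then

$$1-c=(1-\theta)(1-c_k)\le\frac{1-4^{-k}}{1-4^{-k}/3}<1,$$

so $h(c)+c=c^3>0$ and the test fails. The step $\theta=4^{-k-1}$ gives $c=c_{k+1}$ and passes. Thus $u^k\equiv c_k$ for all $k$, and $u^k\to0$ uniformly. But $J'(0)v=-1$ for $v\equiv1$, so the limit violates (5.3).
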